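# A SHORT PROOF OF THE BUTLER–DAVIES–JHUN LIMIT THEOREMS FOR THE MINIMUM COVARIANCE DETERMINANT ESTIMATOR

Claude

*Autonomous unpublished manuscript*

A short proof is given of the strong consistency of the minimum covariance determinant (MCD) estimators at a unimodal elliptical density, under the necessary condition that the density is not constant on a neighborhood of the central ellipsoid. One chain of inequalities solves both the population problem and the sample problem. Asymptotic normality of the location estimator then follows by symmetry, provided that the density is nonconstant inside this ellipsoid and continuous at its boundary.

**1. Introduction.** Consider a random sample $X_1,\dots,X_n$ from a distribution $\mathbb P$ on $\mathbb R^k$ with density

$$|\Sigma|^{-1/2}f\big((x-\mu)^T\Sigma^{-1}(x-\mu)\big),\tag{1.1}$$

where $\Sigma$ is positive definite and $f$ is nonincreasing. No moments are assumed. Fix $0<\gamma<1$ and put $s_n=[n\gamma]$. For $S\subset\{1,\dots,n\}$ let $M(S)$ and $C(S)$ be the mean and covariance matrix of the uniform distribution on $(X_i)_{i\in S}$. The MCD estimators of Rousseeuw (1985) are $M_n=M(\hat S_n)$ and $C_n=C(\hat S_n)$, where $\hat S_n$ minimizes the determinant $|C(S)|$ among sets of size $s_n$.

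Butler, Davies and Jhun (1993), henceforth BDJ, showed that $(M_n,C_n)$ is strongly consistent and that $M_n$ is asymptotically normal. On the way they solved the population problem and separated $\hat S_n$ from the other observations by an ellipsoid. We prove all four of their theorems and keep their numbering.

The original argument bounds means and eigenvalues, first for the population and again for the sample. It also perturbs the determinant by moving small amounts of mass, and classifies the ellipsoids that reproduce their own center and shape. The other complete treatment known to us is that of Cator and Lopuhaä (2010, 2012). They construct an MCD functional from trimming functions, prove it continuous, compare it with the estimator, and invert the derivative of a joint system of equations for center, shape and radius. This dispenses with differentiability of $f$. It also covers nonelliptical laws and the limit distribution of $C_n$, which we do not treat. For uniqueness at (1.1), however, they rely on Theorem 1 of BDJ, as does the recent work of Li and Jin (2026).

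Our proof rests on the bounded criterion $\int(r^2-q)_+\,d\mathbb P$, where $q$ is a quadratic form of determinant 1 with arbitrary center and $r$ is held fixed at the population radius. This criterion bounds the covariance determinant of every competing set, and it is maximized by comparing an ellipsoid with a ball of equal volume. Section 2 solves the population problem in this way, and Section 3 obtains consistency from the same inequalities. No existence argument, perturbation of mass or classification of fixed points is needed, and compactness enters only once, in a deterministic lemma. In Section 4 we subtract a constant from the density and use symmetry, so that nothing has to be differentiated. The only nonelementary tools are the uniform law of large numbers and stochastic equicontinuity for ellipsoids, which both earlier proofs also use.

Several ingredients have precedents. Lemma 1 is a form of the characterization of Grübel (1988). The resulting description of the MCD by trimmed Mahalanobis distances appears in Maronna, Martin and Yohai (2006) and Agulló, Croux and Van Aelst (2008). Comparing sets of equal volume is a classical rearrangement device, and related comparisons give the uniqueness of S-functionals [Davies (1987) and Tatsuoka and Tyler (2000)]. Bounding a trimmed integral by a truncated one is the Neyman–Pearson argument; see also Rockafellar and Uryasev (2000). Theorem 2(i) is proved by the concentration step of Rousseeuw and Van Driessen (1999), and for global minima it is Proposition 4.2 of Cator and Lopuhaä (2012).

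Our statements differ from those printed in BDJ in two respects. First, uniqueness and consistency cannot hold for every nonincreasing $f$. Cator and Lopuhaä (2012) note that uniqueness fails for a uniform distribution. We therefore impose condition (2.2) below and prove it necessary for both conclusions, so no valid case is lost. Second, we correct the normalization of the density, of the constant $\rho$ and of the limiting radius, in agreement with Cator and Lopuhaä (2010), Section 4.

**2. The population problem.** By affine equivariance we take $\mu=0$ and $\Sigma=I_k$ until Section 4. Write $K_t=\{x:\|x\|^2\le t\}$. The function $t\mapsto\mathbb P(K_t)$ is continuous and, since $f$ is nonincreasing, strictly increasing as long as it is below 1. Hence there is a unique $r>0$ for which the ball $K=K_{r^2}$ has probability $\gamma$.

Call a Borel set $B$ *admissible* if $\mathbb P(B)=\gamma$ and $\int_B\|x\|^2\,d\mathbb P<\infty$. Let $M(B)$ and $C(B)$ be the mean and covariance matrix of $\mathbb P(\,\cdot\mid B)$. The latter is nonsingular because $\mathbb P$ has a density. By symmetry $M(K)=0$ and $C(K)=\rho I_k$, where

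$$\rho=\frac1{k\gamma}\int_K\|x\|^2\,d\mathbb P=\frac{2\pi^{k/2}}{\gamma k\Gamma(k/2)}\int_0^r u^{k+1}f(u^2)\,du.\tag{2.1}$$

The condition for uniqueness, satisfied in particular by every strictly decreasing $f$, is

$$f\text{ is not constant on any interval }(0,t)\text{ with }t>r^2.\tag{2.2}$$

Let $\mathcal Q$ be the family of functions $q(x)=(x-a)^TA(x-a)$ with $a\in\mathbb R^k$, $A$ symmetric positive definite and $|A|=1$. Convergence in $\mathcal Q$ means convergence of $(a,A)$. We put $q_0(x)=\|x\|^2$.

LEMMA 1. *Let $Q$ be a distribution with mean $m$ and nonsingular covariance matrix $C$. Define*

$$v(Q)=k|C|^{1/k},\qquad q_Q(x)=|C|^{1/k}(x-m)^TC^{-1}(x-m).$$

*Then $q_Q\in\mathcal Q$, $\int q_Q\,dQ=v(Q)$, and $\int q\,dQ\ge v(Q)+q(m)$ for all $q\in\mathcal Q$.*

PROOF. We have $\int q\,dQ=\operatorname{trace}(AC)+q(m)$. The arithmetic–geometric mean inequality for the eigenvalues of $C^{1/2}AC^{1/2}$ gives $\operatorname{trace}(AC)\ge k|C|^{1/k}$, with equality for $A=|C|^{1/k}C^{-1}$. □

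We write $v(B)$ and $q_B$ when $Q=\mathbb P(\,\cdot\mid B)$, and $v(S)$ and $q_S$ when $Q$ is uniform on $(X_i)_{i\in S}$. Minimizing the determinant is the same as minimizing $v$. Our criterion is

$$\Phi(q)=\int(r^2-q)_+\,d\mathbb P=\int_0^{r^2}\mathbb P(q\le t)\,dt,\qquad q\in\mathcal Q.\tag{2.3}$$

It is continuous by bounded convergence.

LEMMA 2. (i) *$\Phi(q)\le\Phi(q_0)$ for all $q\in\mathcal Q$.*

(ii) *If (2.2) holds and $\Phi(q_n)\to\Phi(q_0)$, then $q_n\to q_0$.*

PROOF. For $t>0$ the ellipsoid $E=\{q\le t\}$ has the same volume as $K_t$. Therefore

$$\begin{aligned}\mathbb P(K_t)-\mathbb P(q\le t)&=\int(1_{K_t}-1_E)\big(f(\|x\|^2)-f(t)\big)\,dx\\&=\int_{K_t\triangle E}\big|f(\|x\|^2)-f(t)\big|\,dx\ \ge0,\end{aligned}\tag{2.4}$$

and integration over $t$ gives (i).

Suppose that $\Phi(q)=\Phi(q_0)$ with $q\ne q_0$. The left side of (2.4) is continuous in $t$, so it vanishes for every $t\in(0,r^2]$. Since $E$ and $K_t$ are distinct ellipsoids of equal volume, both $K_t\setminus E$ and $E\setminus K_t$ have positive volume. Hence $f(t')=f(t)=f(t'')$ for some $t'<t<t''$. Being monotone, $f$ is then constant near each point of $(0,r^2]$, contrary to (2.2). Thus $q_0$ is the only maximizer.

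As $\Phi(q)\le r^2\mathbb P(q\le r^2)$ and $\Phi(q_0)>0$, it remains to show that, for $\varepsilon>0$, the forms with $\mathbb P(q\le r^2)\ge\varepsilon$ lie in a compact subset of $\mathcal Q$. The ellipsoid $\{q\le r^2\}$ lies in a slab of width $2r\lambda^{-1/2}$, where $\lambda$ is the largest eigenvalue of $A$. The projection of $\mathbb P$ has the same uniformly continuous distribution function in every direction, so $\lambda$ is bounded. Since $|A|=1$, the eigenvalues are also bounded away from 0. The ellipsoids therefore have bounded diameters. They all meet a fixed ball of probability greater than $1-\varepsilon$, so their centers are bounded too. □

THEOREM 1. *Every admissible $B$ satisfies $|C(B)|\ge|C(K)|$. Under (2.2), equality implies $\mathbb P(B\triangle K)=0$.*

PROOF. By Lemmas 1 and 2,

$$\gamma\big(r^2-v(B)\big)=\int_B(r^2-q_B)\,d\mathbb P\le\Phi(q_B)\le\Phi(q_0)=\gamma\big(r^2-v(K)\big).\tag{2.5}$$

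So $v(B)\ge v(K)$. If equality and (2.2) hold, then $q_B=q_0$ by Lemma 2(ii), and

$$0=\Phi(q_0)-\int_B(r^2-q_0)\,d\mathbb P=\int_{B\triangle K}\big|r^2-\|x\|^2\big|\,d\mathbb P .$$

The last integrand is positive almost everywhere. □

**3. Separation and consistency.** Let $n$ be so large that $s_n\ge k+2$. With probability 1, any $k+1$ observations are affinely independent and distinct sets of size $s_n$ have distinct determinants, since each exception is the zero set of a nonzero polynomial. We work on this event. A set of size $s_n$ is a *local minimum* if no exchange of a single index lowers its determinant.

Part (i) of the next theorem is all that is needed for $M_n$ and $C_n$. Part (ii) describes the particular ellipsoid used by BDJ. For $j\in S$ put

$$d_j(x)=\big(x-M(S\setminus\{j\})\big)^TC(S\setminus\{j\})^{-1}\big(x-M(S\setminus\{j\})\big).$$

THEOREM 2. *With probability 1, every local minimum $S$ has the following properties.*

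(i) *$q_S(X_i)<q_S(X_l)$ for all $i\in S$ and $l\notin S$.*

(ii) *If $j$ maximizes $d_j(X_j)$ over $S$, then it also maximizes $q_S(X_j)$ over $S$, and the ellipsoid $\{x:d_j(x)\le d_j(X_j)\}$ contains exactly those observations whose indices are in $S$.*

PROOF. Let $S'$ be $S$ with $i$ replaced by $l$. Then $v(S')\ge v(S)$ and $M(S')\ne M(S)$, so Lemma 1 gives

$$v(S)+\frac{q_S(X_l)-q_S(X_i)}{s_n}=\frac1{s_n}\sum_{p\in S'}q_S(X_p)\ge v(S')+q_S(M(S'))>v(S).$$

This is (i). Part (ii) is checked in the Appendix. □

For the global minimum write

$$q_n=q_{\hat S_n},\qquad v_n=v(\hat S_n),\qquad t_n=\max_{i\in\hat S_n}q_n(X_i),\qquad E_n=\{q_n\le t_n\}.$$

By (i), the ellipsoid $E_n$, whose center is $M_n$, picks out exactly the observations of $\hat S_n$. With $S=\hat S_n$ and $j$ as in (ii), the ellipsoid of BDJ has the parameters

$$m_n^*=M(\hat S_n\setminus\{j\}),\qquad\Gamma_n^*=C(\hat S_n\setminus\{j\}),\qquad r_n^{*2}=d_j(X_j).$$

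Let $\mathbb P_n$ be the empirical distribution. Ellipsoids form a Vapnik–Chervonenkis class, so [Pollard (1984), Theorem II.14]

$$\Delta_n=\sup_{E\text{ an ellipsoid}}|\mathbb P_n(E)-\mathbb P(E)|\to0\quad\text{almost surely}.\tag{3.1}$$

THEOREM 3. *Under (2.2), with probability 1,*

$$(M_n,C_n,t_n)\to(0,\rho I_k,r^2),\qquad(m_n^*,\Gamma_n^*,r_n^{*2})\to(0,\rho I_k,r^2/\rho),$$

*and both $m_n^*-M_n$ and $\Gamma_n^*-C_n$ are $O(1/n)$.*

PROOF. Let $T_n$ index the $s_n$ observations nearest to the origin. By Lemma 1, $v_n\le v(T_n)\le s_n^{-1}\sum_{i\in T_n}\|X_i\|^2$. The identity (2.3) holds for $\mathbb P_n$ as well, so the sample version of (2.5) reads

$$\begin{aligned}\frac1n\sum_{i\in T_n}\big(r^2-\|X_i\|^2\big)&\le\frac{s_n}n(r^2-v_n)=\frac1n\sum_{i\in\hat S_n}\big(r^2-q_n(X_i)\big)\\&\le\int(r^2-q_n)_+\,d\mathbb P_n\\&\le\Phi(q_n)+r^2\Delta_n\le\Phi(q_0)+r^2\Delta_n.\end{aligned}\tag{3.2}$$

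The sets $T_n$ and $\{i\le n:X_i\in K\}$ are nested, and by the strong law their sizes differ by $o(n)$. The corresponding points eventually lie in $K_{2r^2}$, since this ball has probability greater than $\gamma$. Hence the left end of (3.2) equals $\int_K(r^2-q_0)\,d\mathbb P_n+o(1)$, which tends to $\Phi(q_0)$. By (3.1) so does the right end, and therefore so does every term.

It follows that $v_n\to v(K)=k\rho$ and $\Phi(q_n)\to\Phi(q_0)$. By Lemma 2(ii), $q_n\to q_0$. This says that $M_n\to0$ and $(v_n/k)C_n^{-1}\to I_k$, so $C_n\to\rho I_k$.

Next, $\mathbb P_n(E_n)=s_n/n$ and (3.1) give $\mathbb P(q_n\le t_n)\to\gamma$. For fixed $t$ we have $\mathbb P(q_n\le t)\to\mathbb P(K_t)$, which is less than $\gamma$ for $t<r^2$ and greater than $\gamma$ for $t>r^2$. Thus $t_n\to r^2$. Consequently, for each $\varepsilon\in(0,r^2)$,

$$K_{r^2-\varepsilon}\subset E_n\subset K_{r^2+\varepsilon}\quad\text{for all large }n.\tag{3.3}$$

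In particular the retained points are bounded, so deleting one of them changes the mean and covariance by $O(1/n)$. By Theorem 2(ii) the deleted point $X_j$ lies on the boundary of $E_n$. Hence $\|X_j\|\to r$ and $r_n^{*2}\to r^2/\rho$. □

Condition (2.2) cannot be weakened. If it fails, the density is constant almost everywhere on a neighborhood of $K$. Small translates of $K$ are then admissible and have the same covariance, so uniqueness in Theorem 1 fails.

Consistency fails as well. Within that neighborhood choose a ball $D$ with center $b\ne0$ that contains $K$ in its interior. Put $Y_i=2b-X_i$ if $X_i\in D$ and $Y_i=X_i$ otherwise, so that $(Y_i)$ is again a sample from $\mathbb P$. Suppose that $(M_n,C_n)\to(0,\rho I_k)$ almost surely. Then (3.3) follows as above for both samples, so both optimal sets eventually index only points of $D$. On such index sets the two samples have equal determinants. The optimal sets therefore coincide, and the two location estimates sum to $2b$. They cannot both tend to 0.

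**4. Asymptotic normality.** Let $Z_n=\sqrt n(\mathbb P_n-\mathbb P)$. We use stochastic equicontinuity in the following standard form. If $g$ is bounded and measurable, $E$ is an ellipsoid, and $E_n$ are random ellipsoids with $\mathbb P(E_n\triangle E)\to0$ in probability, then

$$\int_{E_n}g\,dZ_n=\int_Eg\,dZ_n+o_p(1).\tag{4.1}$$

This holds for any sampling distribution, because the products of $g$ with indicators of ellipsoids form a bounded Vapnik–Chervonenkis class of functions [Pollard (1984), Chapter VII, or van der Vaart and Wellner (1996), Sections 2.5 and 2.6].

We now allow general $\mu$ and $\Sigma$ in (1.1). The quantities $r$, $\rho$ and $K$ remain those of the standardized distribution.

THEOREM 4. *Let $f$ be continuous at $r^2$ and not constant on $(0,r^2)$. Then $\sqrt n(M_n-\mu)$ and $\sqrt n(m_n^*-\mu)$ converge in distribution to $N_k(0,\kappa\Sigma)$, where*

$$\kappa=\frac{\gamma\rho}{\beta^2},\qquad\beta=\gamma-f(r^2)\operatorname{vol}(K)>0.$$

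*In particular, this holds if $f$ has a continuous, strictly negative derivative, and then*

$$\kappa=\frac{k\Gamma(k/2)\int_0^ru^{k+1}f(u^2)\,du}{8\pi^{k/2}\big(\int_0^ru^{k+1}f'(u^2)\,du\big)^2}.\tag{4.2}$$

PROOF. By equivariance take $\mu=0$ and $\Sigma=I_k$. Condition (2.2) holds, so Theorem 3 applies and it suffices to treat $M_n$. Put $h(x)=f(\|x\|^2)-f(r^2)$. This function is even and locally integrable, it tends to 0 as $\|x\|\to r$, and $\int_Kh\,dx=\beta>0$.

Let $F_n=E_n-M_n$ be the translate of $E_n$ centered at the origin. Each line parallel to $M_n$ meets $E_n\triangle F_n$ in a set of length at most $2\|M_n\|$. As the ellipsoids are bounded, $\operatorname{vol}(E_n\triangle F_n)=O(\|M_n\|)$. Moreover, (3.3) holds for both $E_n$ and $F_n$, so $h\to0$ uniformly on $E_n\triangle F_n$. Thus, almost surely,

$$\begin{aligned}\int_{E_n}(x-M_n)\,d\mathbb P&=\int_{E_n}(x-M_n)h(x)\,dx\\&=\int_{F_n}(x-M_n)h(x)\,dx+o(\|M_n\|)\\&=-\beta M_n+o(\|M_n\|).\end{aligned}\tag{4.3}$$

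The first equality uses the symmetry of $E_n$ about $M_n$. The last uses $\int_{F_n}xh(x)\,dx=0$ and $\int_{F_n}h\,dx\to\beta$.

By Theorem 2(i), $\int_{E_n}(x-M_n)\,d\mathbb P_n=0$. Subtracting (4.3) and multiplying by $\sqrt n$ gives

$$\beta\sqrt nM_n+o\big(\sqrt n\|M_n\|\big)=\int_{E_n}x\,dZ_n-M_nZ_n(E_n)=\int_Kx\,dZ_n+o_p(1).$$

Here we have used $M_n\to0$, (3.3) and (4.1), with $g=1$ and with the coordinates of $x1_{\{\|x\|\le2r\}}$. The right side converges in distribution to $N_k(0,\gamma\rho I_k)$ by the classical central limit theorem. Since $\beta>0$, it follows first that $\sqrt nM_n=O_p(1)$, and then that $\sqrt nM_n$ has the limit $N_k(0,\kappa I_k)$.

When $f'$ is continuous, polar coordinates and integration by parts give

$$\beta=\frac{2\pi^{k/2}}{\Gamma(k/2)}\int_0^ru^{k-1}\big(f(u^2)-f(r^2)\big)\,du=-\frac{4\pi^{k/2}}{k\Gamma(k/2)}\int_0^ru^{k+1}f'(u^2)\,du.$$

With (2.1) this yields (4.2), which is the constant of BDJ. □

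EXAMPLE. For the normal distribution $f'=-f/2$, so $\beta=\gamma\rho$ and the efficiency relative to the sample mean is $1/\kappa=\beta$. For $k=2$ it equals $\gamma+(1-\gamma)\log(1-\gamma)$. At $\gamma=0.9$ this is the 67.0% reported by BDJ.

## APPENDIX

PROOF OF THEOREM 2(ii). Write $s=s_n$. The assertion is affinely invariant, so let $M(S)=0$ and $C(S)=I_k$. Then $q_S(x)=\|x\|^2$ and, for $j\in S$,

$$M(S\setminus\{j\})=-\frac{X_j}{s-1},\qquad C(S\setminus\{j\})=\frac s{s-1}\Big(I_k-\frac{X_jX_j^T}{s-1}\Big).$$

The last matrix is positive definite because $s-1\ge k+1$. The largest eigenvalue $\lambda_j$ of its inverse is attained in the direction of $X_j$, and so

$$d_j(X_j)=\lambda_j\Big(\frac{s\|X_j\|}{s-1}\Big)^2=\frac{s\|X_j\|^2}{s-1-\|X_j\|^2}.$$

This increases strictly with $\|X_j\|$, which proves the first claim. For a maximizing $j$ and any $i\in S$, the triangle inequality gives

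$$d_j(X_i)\le\lambda_j\Big(\|X_i\|+\frac{\|X_j\|}{s-1}\Big)^2\le d_j(X_j).$$

Finally, adjoining a point $x$ to the observations of $S\setminus\{j\}$ produces the covariance matrix $(1-1/s)\big(C(S\setminus\{j\})+yy^T/s\big)$, where $y=x-M(S\setminus\{j\})$. Its determinant is

$$(1-1/s)^k\,|C(S\setminus\{j\})|\,\big(1+d_j(x)/s\big).$$

Since $S$ is a local minimum and there are no ties, $d_j(X_l)>d_j(X_j)$ for every $l\notin S$. □
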